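# Reconstructing a Hamiltonian Cycle Almost at the Information-Theoretic Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the multi-vertex model of Grebinski and Kucherov, a query asks whether a set of vertices spans an edge of an unknown Hamiltonian cycle. The algorithms known to us may exceed the information-theoretic bound by a linear number of queries. We show that this is avoidable: for every $\varepsilon>0$, $\log((n-1)!/2)+O(n^{1/2+\varepsilon})$ queries suffice in the worst case. We also show that $\log|\mathcal F|+O(n/\log^{1/3}n)$ queries suffice for every class $\mathcal F$ of $n$-vertex graphs that is closed under relabelling and has degrees bounded by a constant. Both algorithms are deterministic and adaptive. They assume correct answers and queries of unrestricted size, and only queries are counted.

**Keywords:** combinatorial group testing, graph reconstruction, Hamiltonian cycle, information-theoretic bound.

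## 1 Introduction

### 1.1 Motivation

Grebinski and Kucherov [8] modelled the ordering of contigs by multiplex PCR as the search for a hidden Hamiltonian cycle. In their basic model, a reaction tells whether a pool of contigs contains two neighbours. Hence at least $\log((n-1)!/2)=n\log n-n\log e+O(\log n)$ reactions are needed (logarithms are binary). Their algorithm makes $2n\log n+O(n)$.

Chang, Chen, Fu and Shi [5] reduced the leading constant to 1. Improving on Angluin and Chen [3], Chang, Fu and Shih [6] reconstruct any graph with $m$ edges in $m\log n+10m+3n$ queries. For the cycle this is $n\log n+13n$, the best published explicit bound that we know.

The remaining linear gap has an evident source. Each edge is found by its own binary search, whose length is rounded up, and each vertex takes part in tests whose two answers are not equally likely. Since a query can only form a disjunction, it is not clear that the wasted fractions of a bit can be recovered. We ask: *must a constant amount of information be lost for every contig?* To our knowledge, this has not been asked before.

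### 1.2 Mathematical Formulation

A hidden graph $G$ on $\{1,\dots,n\}$ belongs to a known class $\mathcal F$. A *query* asks whether a vertex set is *positive*, that is, spans an edge of $G$. The *complexity* of $\mathcal F$ is the least worst-case number of adaptive queries needed to determine $G$. It is at least $\log|\mathcal F|$.

The class is *symmetric* if it is closed under relabelling of the vertices. The Hamiltonian cycles form such a class, and so do the copies of any fixed graph, as in Alon and Asodi [2].

### 1.3 Summary of the Results

The answer to our question is no, and it remains no for every symmetric class of bounded degree (Figure 1).

| Class | lower bound | upper bound from [6] | our upper bound |
|---|---|---|---|
| Hamiltonian cycles | $\log\frac{(n-1)!}{2}$ | $n\log n+13n$ | lower bound $+\,O(n^{1/2+\varepsilon})$ |
| symmetric, degrees at most a constant $\Delta$ | $\log\lvert\mathcal F\rvert$ | $m\log n+10m+3n$ | lower bound $+\,O(n/\log^{1/3}n)$ |

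Figure 1: Summary of the bounds

Both algorithms leave some searches unfinished on purpose, and later use them to fill up unbalanced queries. Section 2 develops this device. Sections 3 and 4 prove the two bounds.

## 2 Ordinary and Priced Searches

Let $G$ have degrees at most a constant $\Delta$. A *search* finds the first positive set in a sequence $Q_1\subset\dots\subset Q_s$, where $Q_s$ is known to be positive. For any distribution $(p_i)$, Gilbert and Moore [7] do this in at most $\log(1/p_i)+2$ queries when the outcome is $i$. Averaging $(p_i)$ with the uniform distribution gives at most $\min(\log(1/p_i),\log s)+3$ queries. We call this an *ordinary* search.

In Section 4 we keep a weight function $\nu\ge0$ on $\mathcal F$, with total weight $\|\nu\|$. A step of cost $q$ that replaces $\nu$ by $\nu'$ has *loss* $q-\log(\|\nu\|/\|\nu'\|)$. Unless stated otherwise, $\nu'$ is the restriction of $\nu$ to the graphs consistent with the outcome. A single query then has loss at most 1. An ordinary search with probabilities taken from $\nu$ has loss at most 3.

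The next procedure finds all unknown edges inside a set $U$. It receives a set $M\subseteq U$ of marked vertices and sets $S_1,\dots,S_l\subseteq U$. No $S_i\setminus M$ may span a known edge, and every pair in $U\setminus M$ other than a known edge must lie in some $S_i$.

```
COMPLETE(U, M, S_1, ..., S_l)
1  for i := 1 to l do
2     while S_i \ M is positive do
3        find an edge in it by two searches and mark both ends
4  colour the graph on U \ M, now known, with Δ+1 colours
5  for each v in M do
6     for each colour class C do
7        while v and its not yet known neighbours in C span an edge do
8           find one such neighbour by a search
9     give v a free colour
```

Line 3 finds the shortest positive prefix, and then a neighbour of its last vertex in that prefix. Line 7 queries $v$ together with $C$, omitting the known neighbours of $v$. Counting the steps gives the following.

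**Lemma 1** *If $h$ vertices are marked initially and $f$ edges are found, COMPLETE makes $O(l+h+f)$ single queries and at most $2f$ searches (at most $f$ if $l=0$). Thus it makes $2f\log|U|+O(l+h+f)$ queries at most, with loss $O(l+h+f)$.*

By default we take $l=1$ and $S_1=U$, and mark the ends of the known edges in $U$.

We now want to pay fractional costs. Give the outcomes of a search weights $w_1,\dots,w_s$ with sum $W$, and call $\log(W/w_i)$ the *nominal cost* of outcome $i$. A *test of price* $\pi\le1/2$ asks whether one set is positive. We treat it as a search with two outcomes, positive and negative, of weights $\pi$ and $1-\pi$.

A *carrier* is a vertex $y$ known to have a neighbour in an independent set, which is divided into $b$ *columns*. Suppose that neither $y$ nor this set has a neighbour in the sets being searched. If $y$ has exactly one neighbour in the columns, say in column $j$, then querying $Q_a$ together with $y$ and a set $B$ of columns asks

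$$\text{is } i\le a \text{ or } j\in B\,?\tag{1}$$

If $y$ may have several neighbours, let $j$ be the first column containing one. Then (1) is still available when $B$ is an initial segment.

The idea of running two searches together is due to Chang and Hwang [4]. They find one defective in each of two disjoint sets, of sizes $s$ and $b$, in $\lceil\log sb\rceil$ tests. Ruszinkó [11] studied the version with initial segments. We need to finish only the first search and to pass the unused fraction of a query on to the second.

**Lemma 2** *For each $\gamma\in(0,1)$ there is a constant $C\ge1$ with the following property. Suppose that $s=2$ and $w_1\le w_2$, or that $w_i=e^{-i/\lambda}$ with $\max(s,b)\le\lambda\le\infty$. For every $K\ge1$, queries (1) can determine $i$ and confine $j$ to $b'$ columns, in such a way that their number $q$ satisfies*
$$q+\log(b'+K)\le\log(W/w_i)+\log\big(b+CK(sb)^\gamma\big).$$

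**Lemma 3** *Consider a test of price $\pi$. Let $j$ lie in an interval of $b\le T-32LT^{3/4}$ columns, where $L\ge1$ and $T>0$. Queries (1) with initial segments $B$ can decide the test and confine $j$ to an interval of at most $T'-LT'^{3/4}$ columns. Here $T'=T2^{-q}/w$, where $q$ is the number of queries made and $w\in\{\pi,1-\pi\}$ is the weight of the outcome.*

The proofs are in Appendices 1 and 2.

## 3 Hamiltonian Cycles

Fix $\varepsilon\in(0,1/2)$. As in [8], the known edges form disjoint paths called *chains*. A chain is either a *singleton* or *long*. The *deficiency* $\delta(v)$ is the number of unknown edges at $v$, and $v$ is *open* if $\delta(v)>0$. With $r$ singletons and $t$ long chains, the total deficiency is $P=2(r+t)$. Our potential is the usual configuration-model count
$$\Phi=\log\,(P-1)!!-r.$$
Initially $\Phi\le\log n!$.

```
RECONSTRUCT-CYCLE
1  while r ≥ r_0 and t ≤ r do EPOCH
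2  apply COMPLETE to the open vertices, all of them marked
```

**Lemma 4** *Let $c$ be a sufficiently large constant, and let $r_0$ be large in terms of $c$ and $\varepsilon$. An epoch leads from $(r,t,\Phi)$ to $(r',t',\Phi')$ with $r'<r/2$, and makes at most $\Phi-\Phi'+c(t-t')+O(r^{1/2+\varepsilon})$ queries.*

We describe the epoch and prove the lemma together. Throughout, $r,t,P$ denote the values at its start, so $2r\le P\le4r$. Put $m=\lfloor\sqrt r/\log r\rfloor$.

**Groups.** Divide the open vertices into $O(m)$ bundles of size at most $r/m$, none containing both ends of a long chain. Divide each bundle into $O(\log^2r)$ pieces of size at most $m$. Apply COMPLETE to each piece and 3-colour it. Then apply COMPLETE to the union of any two colour classes from different pieces of one bundle.

No call starts with a known edge. So this costs $O(\sqrt r\log^3r)$ queries, plus $2\log m+O(1)$ per edge found.

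Now 3-colour each bundle and split its open vertices by colour and deficiency. This gives $O(m)$ independent *groups*. For the rest of the epoch, chains and $\delta$ refer to this moment. A chain and its vertices are *live* until they are put into a *layer* $L_k$.

```
EPOCH
1  form the groups; X_1 := ∅
2  for k := 1, 2, ... do
3     move the live chains meeting X_k to L_k
4     last := (fewer than r/2 live singletons remain)
5     if not last then move live singletons of one group ("seeds")
         to L_k until δ(L_k) − |X_k| ≥ m
6     apply COMPLETE to the open vertices of L_k
7     if last then resolve the remaining blocks in order, and stop
8     Y_k := the vertices v of L_k for which δ(v) exceeds the number
         of edges found at v in line 6, plus 1 if v is in X_k
9     scan for the set X_{k+1} of live neighbours of Y_k,
         resolving block k−3 at the same time if k > 3
```

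*Block* $k$ consists of the edges between $Y_k$ and $X_{k+1}$. To *resolve* it is to find these edges. We record four facts.

* Line 5 is possible, since some group contains $\Omega(r/m)$ live singletons. Each chain meeting $X_k$ contributes at most 1 to $\delta(L_k)-|X_k|$. By induction this quantity and $|X_{k+1}|$ are at most $m+1$. There are $O(r/m)$ rounds.
* Every vertex of $L_k$ with a live neighbour lies in $Y_k$. Hence edges join only equal or consecutive layers, and only the newest layer has live neighbours.
* $Y_k$ is independent. Indeed, the seeds are mutually nonadjacent. Any other chain has at most one vertex in $Y_k$, and line 6 found no edge at that vertex.
* The total deficiency $P_k$ of the live vertices during scan $k$ lies between $r/2$ and $4r$.

**Scans.** We use a priced form of Hwang's binary splitting [9]. For a group of deficiency $\delta$ put $\lambda=P_k/(m\delta)$, so that $\lambda\ge m+2$. Take the next $s=\lfloor\lambda/2\rfloor$ live vertices of the group, or all that remain if there are fewer. Test them together with $Y_k$, at price $1-e^{-s/\lambda}$.

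If the test is negative, pass over these vertices, at nominal cost $(s/\lambda)\log e$. Otherwise search for the first neighbour of $Y_k$ among them, with weights $e^{-i/\lambda}$, and resume after it. If it is the $i$-th vertex, the test and the search together have nominal cost
$$(i/\lambda)\log e-\log(e^{1/\lambda}-1)\le(i/\lambda)\log e+\log\lambda.$$
The sum of $1/\lambda$ over all live open vertices is $m$. So scan $k$ consists of $O(m)$ tests and searches, of total nominal cost at most
$$m\log e+\sum_{x\in X_{k+1}}\log\frac{P_k}{m\,\delta(x)}.\tag{2}$$

**Blocks.** When block $k$ is resolved, block $k-1$ and the edges inside $L_k$ and $L_{k+1}$ are known. So we know how many block edges each $y\in Y_k$ has. Write $X=X_{k+1}$. A vertex of $X$ is *used* once a block edge at it has been found. An edge found at a used vertex is a *second* edge. Let $d_k$ be their number, so that the block has $|X|+d_k$ edges.

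1. Each vertex of $X$ with a neighbour in $X$ has exactly one block edge. Find it by an ordinary search. The other vertices of $X$ form an independent set $X^\circ$.
2. For each $y$ with two edges into $X^\circ$, necessarily a seed, find both by ordinary searches. Let $Y^\circ$ consist of the vertices of $Y_k$ with exactly one edge into $X^\circ$. Let $u$ be the number of unused vertices, and put $z_k=m+1-u$.
3. Split $X^\circ$ into two *sides*, with $\lceil u/2\rceil$ and $\lfloor u/2\rfloor$ unused vertices. One query per $y\in Y^\circ$ finds the side of its neighbour.
4. Treat the vertices $y\in Y^\circ$ in turn, taking the first $2\lfloor u/2\rfloor$ alternately from the two sides. The columns of $y$ are the currently unused vertices of its side, plus one column holding all the used ones. Find the right column, at nominal cost the logarithm of the number of columns. If it is the extra column, finish with an ordinary search.

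Step 3 makes at most $u+d_k$ queries. A second edge costs at most $2\log m+O(1)$. Each of the $|X|-u$ other edges of steps 1 and 2 costs at most $\log m+O(1)$. The other edges of step 4 together cost $\log\big((\lceil u/2\rceil+1)!\,(\lfloor u/2\rfloor+1)!\big)$. Adding $u$ to this last quantity gives at most
$$\log u!+O(\log m)\le u\log(m/e)+O(\log m).$$
Since $d_k\le z_k$ and $|X|-u\le z_k$, the block has nominal cost at most
$$|X_{k+1}|\log m-m\log e+2d_k\log m+O(z_k+\log m).\tag{3}$$

**Paying the nominal costs.** Suppose that $z_k\le m/2$ and that scan $k+3$ takes place. The first $2\lfloor u/2\rfloor\ge m/2$ vertices of step 4 become carriers, one after another. Each carrier first serves the search that finishes its predecessor, with equal weights. It then serves up to $J-1$ tests and searches of scan $k+3$. A sufficiently large absolute constant $J$ accommodates the whole scan. The last carrier and the at most $d_k+1$ remaining vertices of $Y^\circ$ are finished by ordinary searches.

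The queries (1) are valid here. Consecutive carriers belong to different sides, so no edge joins one of them or its columns to the other or its columns. Moreover, block $k$ has all its neighbours in layers up to $L_{k+2}$, whereas scan $k+3$ uses only $L_{k+3}$ and live vertices.

Take $\gamma=\varepsilon/(5J)$ and $R=Cr^{2\gamma}$, so that $R^J\le r^{\varepsilon/2}\le m$. For each carrier, apply Lemma 2 successively with $K=R^{J-1},\dots,R,1$. The inequalities telescope. A carrier with $b$ columns is thereby charged $\log(b+R^J)$ in place of $\log b$, and everything it serves is charged its nominal cost.

For a second edge this charge is at most $\log m+O(1)$, which (3) already allows. The other carriers of one side have distinct values of $b$. Their total surcharge is therefore $O(R^J\log m)$.

If $z_k>m/2$, we perform block $k$ and scan $k+3$ by single queries and ordinary searches. Each exceeds its nominal cost by $O(1)$, giving $O(m)=O(z_k)$ in all. The first three scans and the last three blocks are treated in the same way, at extra cost $O(m)$.

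**The total.** Let $g_k$ be the number of edges found in line 6. Let $h_k$ and $n_k$ be the numbers of long chains and of seeds in $L_k$, and put $h=\sum h_k$. Call an edge *cheap* if it is a second edge, or was found in line 1 or line 6. Let $\ell$ be the number of cheap edges.

Counting deficiencies, with $d_0=0$, gives for every round but the last
$$|X_{k+1}|\ge m-d_{k-1}-2g_k-d_k,\qquad n_k\le m+1-|X_k|+2h_k,$$
$$z_k\le m+1-|X_{k+1}|+2(g_{k+1}+h_{k+1})+2n_k.$$
Hence $\sum(z_k+n_k)=O(\ell+h+m+r/m)$. Put
$$\Sigma=\sum_k\sum_{x\in X_{k+1}}\log\frac{P_k}{\delta(x)}.$$
By (2), (3) and Lemma 1, the epoch makes at most
$$\Sigma+2\ell\log m+O(\ell+h)+O(r^{1/2+\varepsilon})\tag{4}$$
queries.

Now compute $\Phi-\Phi'$. Insert the new edges in this order: those of line 1, those inside $L_1$, block 1, those inside $L_2$, and so on. Each edge removes the largest remaining factor of $(P-1)!!$.

The factors removed in line 1 have geometric mean $\Omega(r)$, because this is true of all the factors. Every later factor is $\Omega(r)$, and an edge of block $k$ removes a factor of at least $P_k-m-2$. Finally, $r-r'$ is at most $2\ell+\sum n_k$ plus the number of vertices $x\in\bigcup X_k$ with $\delta(x)=2$. Therefore
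$$\Phi-\Phi'\ge\Sigma+\ell\log r-O(\ell+h+m+r/m).\tag{5}$$

Since $2\log m\le\log r-2\log\log r$, (4) and (5) bound the number of queries by
$$\Phi-\Phi'-\ell(2\log\log r-c)+ch+O(r^{1/2+\varepsilon}).$$

Forming the groups creates at most $\ell$ long chains. The layers absorb $h$ long chains and leave at most $m+1$ chains at the end. Thus $h\le t-t'+\ell+m+1$. Choosing $r_0$ with $\log\log r_0\ge c$ gives the stated bound. Only live singletons remain singletons, so $r'<r/2$. This proves Lemma 4. □

**Theorem 1** *For every $\varepsilon>0$, a Hamiltonian cycle can be reconstructed in $\log((n-1)!/2)+O(n^{1/2+\varepsilon})$ queries. Its complexity is therefore $n\log n-n\log e+O(n^{1/2+\varepsilon})$.*

**Proof:** At line 2 of RECONSTRUCT-CYCLE we have $P=O(t+r_0)$. By Lemma 1 this line makes at most $(P/2)\log P+O(P)\le\Phi+ct+O(r_0)$ queries, if $c$ is large. Add the bounds of Lemma 4. The terms $\Phi+ct$ telescope to at most $\log n!$, and the errors form a geometric series. □

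## 4 Symmetric Classes of Bounded Degree

Let $\mathcal F$ be a nonempty symmetric class with degrees at most $\Delta$, and let $n$ be large. A new obstacle appears. Once part of the graph is known, an edge may have conditional probability $0.9$, and no query containing it is balanced. We therefore first learn in which independent sets each vertex has a neighbour. After that, either side of a split can be queried.

**Weights.** Put $k=\lfloor\log^{1/3}n\rfloor$ and $\eta=1/k$. Divide the vertices into parts $V_1,\dots,V_k$ of almost equal size. Let $\kappa=\kappa(G)$ be the number of pairs that lie in one part and are at distance 1 or 2 in $G$. Define the distribution $\mu(G)=2^{c\kappa(G)}/Z$ on $\mathcal F$, with a constant $c$ to be chosen. We claim that
$$\log(1/\mu(G))\le\log|\mathcal F|-c\kappa+O(n/k).\tag{6}$$

Fix an isomorphism type and assign its vertices to parts independently, with probabilities $|V_i|/n\le2/k$. Each vertex forms at most $\Delta^2$ counted pairs with earlier vertices, and forms any with probability at most $2\Delta^2/k$. So the mean of $2^{c\kappa}$ is $2^{O(n/k)}$. The parts have the right sizes with probability at least $(n+1)^{-k}$. Conditioning on this event gives $Z\le|\mathcal F|2^{O(n/k)}$, and (6) follows.

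We start with $\nu=\mu$. Below, the constants multiplying $\kappa$ depend only on $\Delta$. Stages 2 and 3 are first analysed at nominal costs.

**Stage 1: setting aside carriers.** Apply COMPLETE to each part, and colour it with $\Delta+1$ colours. This gives $O(k)$ independent *classes*. The neighbours of an independent set within a class can be listed using one query and one search per neighbour, and one final query.

Write $N(\cdot)$ for the neighbourhood of a set. For $i=1,2,\dots$, let $X_i$ consist of the vertices of $V_i$ that have no neighbour in $V_i$ and lie outside $N(X_1)\cup\dots\cup N(X_{i-1})$. Find $N(X_i)$ class by class. Stop at the first $i$ with $|N(X_i)|\ge c_2n/k^2$, where $c_2$ is a constant chosen below. If there is no such $i$, then $G$ has $O(\kappa+n/k)$ edges, and we go to Stage 4.

Otherwise put $X=X_i$ and $Y=N(X)$. Find $N(Y)\setminus X$, one pair of classes from different parts at a time, omitting $X$ from the queries. Let $U$ be the complement of $X\cup Y\cup N(Y)$. It misses $O(n/k)$ vertices.

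This stage makes $O(\kappa+n/k)$ single queries and ordinary searches. The resulting $\nu$ is invariant under permutations of $X$. Stages 2 and 3 concern only $U$, to which we now restrict the classes, so they preserve this invariance.

**Stage 2: locating neighbours.** For every $v\in U$ and every class $C$ outside the part of $v$, we decide whether $v$ has a neighbour in $C$.

Take the longest prefix of $C$ that contains a neighbour with $\nu$-probability at most $1/2$. If that prefix is empty, take the first vertex of $C$. Let $p$ be the probability for the set taken, and test this set together with $v$ at price
$$\max\big((1-\eta)\min(p,1/2),\ \eta^2\big).$$
Stop if the answer is positive. Otherwise discard the set and repeat with the rest of $C$.

The losses are as follows.

* A negative answer loses $O(\eta^2)$. If $p\ge1/4$, call it *good*; its loss is then at most $-\eta/3$.
* A positive answer loses $O(\eta)$ if $p\le1/2$. If $p>1/2$, call it *heavy*; it then loses at most 2 and reveals an edge. There are at most $\Delta n$ positive answers.

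Two consecutive negative answers for one pair $(v,C)$ have joint probability less than $1/2$, so one of them is good. If the number of good answers reaches $c_1nk$, for a constant $c_1$ chosen below, we *abort* and go to Stage 4. In either case Stage 2 makes $O(nk)$ tests, at nominal cost $O(nk)$.

Let $A$ be the total cost so far, so that $A=O((\kappa+n/k)\log n)$. Put $I=\log(1/\|\nu\|)$, and let $\tau$ be the number of heavy answers. The loss so far satisfies
$$A-I\le2\tau+O(\kappa+n/k).$$

The heavy answers reveal a matching with at least $\tau/(4\Delta)$ edges. Under a uniformly random labelling, any $a\le n/4+1$ given disjoint pairs are all edges with probability at most $(4\Delta/n)^a$. Also $\mu\le2^{O(n)}/|\mathcal F|$. Hence $I\ge\Omega(\tau\log n)-O(n)$. So either $A-I\le0$, or $\tau=O((A+n)/\log n)$. In both cases the loss so far is $O(\kappa+n/k)$.

**Stage 3: identifying neighbours.** For each of the at most $\Delta n$ positive pairs $(v,C)$, we find one neighbour of $v$ in $C$.

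Obtain $\tilde\nu$ from $\nu$ by dividing by $\Delta$ the weight of every graph in which $v$ has several neighbours in $C$. For $u\in C$, let $q_u$ be the $\tilde\nu$-weight of the graphs containing $uv$, divided by $\|\nu\|$. Then $\sum q_u\le1$. Round each $q_u$ up to a number $(\eta/n)(1+\eta)^i$ with integer $i\ge0$. The sum is now at most $1+2\eta$.

Divide $C$ into $O(k\log^2n)$ sets, each having constant rounded weight and size a power of two. Halve this list of sets repeatedly. Each time, test the lighter half together with $v$, at price equal to its share of the current weight. Keep that half if the answer is positive, and keep the other half otherwise. The kept half always contains a neighbour. After $O(\log\log n)$ tests one set remains, and we bisect it by single queries.

If this ends at $u$, the nominal cost is at most $\log(1/q_u)+O(\eta)$. Replace $\nu$ by the restriction of $\tilde\nu$ to the graphs containing $uv$. The loss is $O(\eta)$ per pair, and $O(n/k)$ in all. The weight of $G$ has been divided by $\Delta$ at most $\Delta\kappa$ times.

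**Paying the nominal costs.** Stages 2 and 3 make $O(nk)$ priced tests. We perform them in sessions of $D=\lfloor(\log n)/50\rfloor$ tests, so there are $\sigma=O(n/k^2)$ sessions. Choose $c_2$ so that $\sigma\le|Y|/(2\Delta)$.

The carrier of session $i$ is a new vertex $y_i\in Y$ with a neighbour in $X\setminus\{x_1,\dots,x_{i-1}\}$. The $b_i=|X|-i+1$ vertices of this set are its columns, and $x_i$ denotes its first neighbour there. Such a $y_i$ exists, because the earlier $x$'s have fewer than $|Y|$ neighbours. Finding all the carriers takes at most $|Y|$ queries. Neither $X$ nor $Y$ has a neighbour in $U$, so Lemma 3 applies.

We have $b_i\ge|Y|/(2\Delta)\ge\sqrt n$ and $32^D\le n^{1/10}$. We may therefore start with $T=2b_i$ and use Lemma 3 with $L=32^{D-1},\dots,32,1$. We then find $x_i$ by bisection. The session costs at most $\log b_i+2$ more than the nominal cost of its tests.

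The information about the $x_i$ is not used until Stages 2 and 3 are over. At that point we restrict $\nu$ to the graphs containing all the edges $y_ix_i$. By invariance, each of the $b_1\cdots b_\sigma$ sequences of distinct vertices of $X$ would give the same restricted weight. A graph is compatible with at most $\Delta^\sigma$ of these sequences. So $\|\nu\|$ is multiplied by at most $\Delta^\sigma/(b_1\cdots b_\sigma)$, and the carriers cause a total loss of $O(|Y|)=O(n/k)$.

**Stage 4: completion.** Alon [1] proved that the non-edges of an $n$-vertex graph with degrees at most $\Delta$ can be covered by $O(\Delta^2\log n)$ independent sets. Take such a cover for the graph of known edges, and apply COMPLETE to all vertices with $M=\emptyset$. By Lemma 1 the loss is $O(f+\log n)$, where $f$ is the number of unknown edges.

**Theorem 2** *For every fixed $\Delta$, every nonempty symmetric class $\mathcal F$ of $n$-vertex graphs with degrees at most $\Delta$ has complexity $\log|\mathcal F|+O(n/\log^{1/3}n)$. The implied constant depends only on $\Delta$.*

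**Proof:** Suppose that Stage 3 was performed. An edge left for Stage 4 either has an end outside $U$, or joins a vertex to one of its several neighbours in a class. So $f=O(\kappa+n/k)$. The same bound holds if Stage 1 went directly to Stage 4. In both cases the total loss is $O(\kappa+n/k)$.

If Stage 2 was aborted, its good answers contributed at most $-c_1n/3$. All other losses sum to $O(n)$, with a constant depending only on $\Delta$ once $n$ is large. A large $c_1$ makes the total negative.

At the end, $\nu$ is supported on $G$ alone, and $\nu(G)\ge2^{-O(\kappa)}\mu(G)$. So the number of queries is at most $\log(1/\mu(G))+O(\kappa+n/k)$. Choose $c$ larger than the coefficient of $\kappa$, and apply (6). □

In particular, a hidden copy of any $n$-vertex graph $H$ of bounded degree can be found in $\log(n!/|\mathrm{Aut}\,H|)+o(n)$ queries.

## 5 Limitations and Practical Aspects

Neither hypothesis of Theorem 2 can simply be dropped. Suppose that the hidden graph is a known graph with $m$ edges, one of which has been deleted. A query spanning two of these edges is always positive, so $m-1$ queries are needed, although there are only $m$ candidates. A perfect matching shows that symmetry is needed. The complete graph shows that some restriction on the degrees is needed.

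Our algorithms are highly sequential and have large constants. The second one computes conditional probabilities over the whole class, and we claim no polynomial running time for it. They determine the limits of the model and are not laboratory protocols.

We do not know the true order of the excess for Hamiltonian cycles. Our proof spends about $\sqrt n$ queries before its first carrier is available. We have no lower bound that excludes a constant excess.

## Appendix 1

We prove Lemma 2. Call the outcomes $i$ *rows*. A *state* is a set $S$ of pairs known to contain $(i,j)$. Its *value* $V(S)$ is the minimum, over all strategies, of the worst case of $2^qw_i(b'+K)$. The value is monotone in $S$. It is at most twice the larger of the values of the two states produced by any query. For $I$ the set of all rows and $B$ a set of $b$ columns, we must show that
$$V(I\times B)\le W\big(b+CK(sb)^\gamma\big).\tag{7}$$

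Put $A=3/(1-2^{-\gamma})$. For $L\ge1$, a *$(W,b,L)$-string* is a sequence of $b$ states, called *units*, on disjoint sets of columns. We require that any $x$ consecutive units have a union of value at most $W\varphi(x)$, where $\varphi(x)=x+Lx^\gamma$. The next lemma cuts strings into dyadic pieces, in the manner of Knuth and Yao [10].

**Lemma 5** *A union of $(W_k,b_k,L_k)$-strings on disjoint sets of columns has value at most $T=\sum_kW_k(b_k+AL_kb_k^\gamma)$.*

**Proof:** Suppose that $y$ units of a string remain. Let $a$ be the least number $T2^{-d}$, with $d$ an integer, that is at least $W\varphi(\lceil y/2\rceil)$. Cut off the largest number $x\le y$ of units with $W\varphi(x)\le a$. Then $x\ge y/2$.

If $x<y$, then $a<W\varphi(x+1)$. If $x=y$, then $a<2W\varphi(\lceil y/2\rceil)$. In both cases $a\le W(x+3Ly^\gamma)$. Since $y$ at least halves at each cut, the numbers $a$ for all the pieces sum to at most $T$.

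By Kraft's inequality, the pieces have a prefix code with the corresponding lengths $d$. Each bit of the code can be asked as "$j\in B$?". □

**Lemma 6** *Let an interval $I$ of rows be split into a first interval $I_1$ and a second interval $I_2$, of weights $W_1\le W_2$. Suppose that $V(I_k\times B')\le W_k\varphi(|B'|)$ for $k=1,2$ and all $B'\subseteq B$. Then $V(I\times B)\le(W_1+W_2)(b+7ALb^\gamma)$.*

**Proof:** Normalise so that $W_1+W_2=1$. Let $S_y$ be a state with $y$ *full* columns, containing $I$, and $b-y$ *short* columns, containing only $I_1$. We prove by induction on $y$ that
$$V(S_y)\le T_y:=W_1b+W_2y+6ALb^\gamma+ALy^\gamma.$$
The case $y=b$ is the lemma.

First let $W_2y\le W_1b$, and put $\rho=W_2/W_1$. Form $y$ units, each with one full column and some short ones, so that the first $x$ units contain $\lfloor\rho x\rfloor$ columns. Asking "$i\in I_1$?" shows that any $x\ge1$ consecutive units have value at most
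$$2\max\big(W_2\varphi(x),\,W_1\varphi(\rho x+1)\big)\le2W_2(x+3Lx^\gamma).$$
So the units form a $(2W_2,y,3L)$-string. The unused short columns form a $(W_1,b-\lfloor\rho y\rfloor,L)$-string. Lemma 5 gives $V(S_y)\le W_1b+W_2y+6ALb^\gamma$.

Now let $W_2y>W_1b$. Take the largest $x\le y$ with $W_2\varphi(x)\le T_y/2$, and note that $x\ge y/2$. For a set $B'$ of $x$ full columns, ask "$i\in I_1$ or $j\notin B'$?". A negative answer leaves $I_2\times B'$, of value at most $T_y/2$. A positive answer leaves $S_{y-x}$.

If $x=y$, this state has value at most $W_1\varphi(b)\le T_y/2$. If $x<y$, then $T_y/2<W_2x+2Ly^\gamma$. Hence
$$T_y/2>W_1b+W_2(y-x)+6ALb^\gamma+(A-2)Ly^\gamma\ge T_{y-x},$$
because $A2^{-\gamma}=A-3$. □

**Proof of Lemma 2:** For $s=2$ and $w_1\le w_2$, apply Lemma 6 with $L=K$.

Now let $w_i=e^{-i/\lambda}$. Every row has weight between $W/(3s)$ and $3W/s$. Choose an integer $h\ge3$, and then $\xi>0$, such that
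$$(1+2^{-h})(8/9)^\gamma\le1,\qquad A(3\cdot2^{-h})^\gamma\le1/3,$$
$$(h+2)\xi\le2^{-h},\qquad hA\big((h+2)\xi\big)^\gamma\le2^{-h}/3.$$
We prove (7) by induction on $s+b$, for a sufficiently large $C\ge3\cdot2^h$.

Suppose that $s\le3\cdot2^h/\xi$. Raise all weights to the largest one, which multiplies $W$ by at most $e^{s/\lambda}\le1+2s/b$. Repeated use of Lemma 6 gives the value at most $W(1+2s/b)(b+(7A)^sKb^\gamma)$, which implies (7).

Suppose that $b\le1/\xi$. Binary search on the rows gives the value at most $6W(b+K)$, which again implies (7).

In the remaining case put $L=CKs^\gamma$ and $T=W(b+Lb^\gamma)$. For $k=1,\dots,h$, remove from the remaining rows the shortest final interval $I_k$ whose weight $W_k$ is at least $(1+k\xi)2^{-k}W$. Then
$$W_k\le(1+(k+1)\xi)2^{-k}W.$$
So these intervals exist, and each has at most $8s/9$ rows. They leave an interval $I_*$ of weight at most $2^{-h}W$, with at most $3\cdot2^{-h}s$ rows.

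The numbers $b_k=\lfloor2^{-k}Wb/W_k\rfloor$ are nonincreasing and at least $b-(h+2)\xi b$. Choose sets $B=B_0\supseteq B_1\supseteq\dots\supseteq B_h$ with $|B_k|=b_k$. For $k=1,\dots,h$, ask "does $i$ precede $I_k$, or is $j\notin B_k$?", and stop at the first negative answer.

A first negative answer at step $k$ leaves $I_k\times B_k$. By induction its value is at most
$$W_k\big(b_k+(8/9)^\gamma Lb^\gamma\big)\le2^{-k}T.$$

After $h$ positive answers, the state consists of $I_*\times B_h$ and $h$ rectangles on the columns $B_{k-1}\setminus B_k$. Each of these $h$ rectangles has at most $(h+2)\xi b$ columns. The weights of all pairs in the state sum to $Wb-\sum W_kb_k\le2^{-h}Wb+W$. By induction every nonempty rectangle is a string, with single columns as units. Lemma 5 bounds the value of the state by
$$2^{-h}Wb+W+AWLb^\gamma\Big(2^{-h}(3\cdot2^{-h})^\gamma+h\big((h+2)\xi\big)^\gamma\Big)\le2^{-h}T.$$
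Hence $V(I\times B)\le T$. □

## Appendix 2

We prove Lemma 3. There are two rows, positive and negative, whose cells have *mass* $\pi$ and $1-\pi$ respectively. We use three kinds of states, each on an interval of columns.

* A *line* contains one row.
* A *rectangle* contains both rows.
* A *step* contains the positive row, and the negative row on an initial segment.

Say that a state is *solvable within* $T$ if some strategy always ends, after $q$ queries, in a line of mass at most $T2^{-q}-L(T2^{-q})^{3/4}$. Empty states count as solvable. Dividing this bound by the weight $w\le1$ of the row gives the conclusion of Lemma 3. So it suffices to prove the following.

*A line, rectangle or step of mass $M\le T-cLT^{3/4}$ is solvable within $T$, where $c=1$, $32$ or $50$ respectively.*

For lines no query is needed. For the other two kinds we use induction on $\lceil\log T\rceil$, the claim being vacuous when $T\le2$. Put $u=L(T/2)^{3/4}\ge1$, so that $LT^{3/4}\ge5u/3$. Put also $a=M-(T/2-50u)$. If a piece of mass at least $a$ is removed and a step remains, that step is solvable within $T/2$ by induction. If $a\le0$, the whole state is solvable within $T/2$, and hence within $T$. So assume $a>0$.

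For a rectangle, $a+1\le T/2-u$. If the negative row has mass at least $a$, one query splits off its shortest final segment of mass at least $a$. This is a line of mass at most $a+1$, and a step remains. Otherwise both rows have mass less than $a$, since $\pi\le1/2$, and we query the test itself.

For a step, $a+1\le T/2-32u$, and we ask about $j$ alone. If the columns with one cell have total mass at least $a$, split off a final line of mass between $a$ and $a+1$. Otherwise, if the columns with two cells have total mass at least $a$, split off an initial rectangle of such mass. In both cases a step remains. If neither holds, split at the boundary between the two kinds of columns. This leaves a rectangle and a line, each of mass less than $a$.

In every case both answers lead to states solvable within $T/2$, which proves the claim. □
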